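\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Oh}[1]{\mathcal{O}\left(#1\right)}
\DeclareMathOperator{\vol}{vol}

\title{Adversarial Robustness of Row Sampling through Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A row sampling algorithm is adversarially robust if its guarantees hold even when each new row is chosen after seeing which earlier rows were kept. Braverman, Hassidim, Matias, Schain, Silwal, and Zhou (2021) gave robust row sampling algorithms for spectral approximation, projection-cost preservation, and $L_1$ subspace embedding. We give a short, elementary proof of all three parts of their theorem, with smaller samples. The proof charges each sampled row to a decrease in a volume. For the first two parts we use the barrier sampler of Cohen, Musco, and Pachocki, which is never inaccurate, and we bound its size by a single scalar inequality for a product of two determinants. For the third part, an explicit linear map shows that each sampled row shrinks the unit ball of the sample, and accuracy follows from one Chernoff bound on a fixed net. We use no matrix concentration inequality and no bound on sums of leverage scores or sensitivities.
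\end{abstract}

\section{Introduction}
A small set of rescaled rows can replace a tall matrix in regression and low-rank approximation, and it can be collected in one pass over the data. When the sample is consulted while data is still arriving, later rows may depend on it. The classical analyses then break down, since they measure error against a final matrix that is fixed before any coin is tossed.

The adversarial streaming model~\cite{BJWY20,BHM21} describes this situation as a game with $n$ rounds. In round $t$:
\begin{enumerate}
\item The adversary chooses a row $a_t\in\R^d$. We let it see the whole state of the algorithm, including all past coins.
\item The algorithm reads $a_t$, tosses fresh coins, and publishes a matrix $M_t$ of rescaled rows.
\end{enumerate}
The algorithm wins if every $M_t$ is small and approximates the matrix $A_t$ with rows $a_1,\ldots,a_t$.

Write $\norm{A}$ for the largest singular value of $A$ and $\sigma(A)$ for the smallest nonzero one. As in~\cite{BHM21}, the algorithm knows $n\ge2$ and a bound $\kappa\ge2$ on the condition numbers $\norm{A_t}/\sigma(A_t)$ of the nonzero prefixes. Later work uses the \emph{online condition number} $\max_t\norm{A_n}/\sigma(A_t)$, which can be larger. We treat both.

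\paragraph{Related Works.}
The row sampling theorem of Braverman et al.~\cite[Theorem 1.2]{BHM21} gives robust spectral approximation, rank $k$ projection-cost preservation, and $L_1$ subspace embedding with, respectively,
\begin{equation}\label{eq:old}
\Oh{\frac{d^2\kappa}{\eps^2}\log n\log\kappa},\qquad
\Oh{\frac{dk\kappa}{\eps^2}\log n\log^2\kappa},\qquad
\Oh{\frac{d^2\kappa}{\eps^2}\log^2 n\log\kappa}
\end{equation}
rows. The proof applies Freedman's inequality~\cite{Fre75} to each vector of a net. Jiang, Peng, and Weinstein~\cite{JPW23} made the dependence on the condition number polylogarithmic in the spectral case. Kenneth-Mordoch and Sapir~\cite{KS25} simplified that argument and extended it to all $L_p$, for rows with bounded integer entries. Theirs is the simplest earlier proof that we know for $L_1$.

For the spectral case, the simplest earlier proof that we know is due to Goranci, Kyng, Probst Gutenberg, Zhao, and Z\"ocklein~\cite{GKG26}. They prove a matrix Freedman inequality with an evolving normalization and deduce that online leverage score sampling is robust with $\Oh{d\eps^{-2}\log n\log\kappa}$ rows, where $\kappa$ bounds the online condition number. They also report an independent proof of this robustness, and they note that a derandomized barrier algorithm from~\cite{BDM20} reaches the same size.

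Our spectral algorithm is, up to constants, \textsc{Online-BSS} of Cohen, Musco, and Pachocki~\cite[Section 4]{CMP16}, which builds on~\cite{BSS12,LS15}. They showed that it is always accurate, and they bounded its expected size on a fixed stream. That bound uses auxiliary barriers that depend on rows yet to arrive, so it does not apply to adaptive streams, and the algorithm is listed as not robust in~\cite[Table 1]{GKG26}.

\subsection{Our Contributions}
We reprove the row sampling theorem of~\cite{BHM21} in the following stronger form.

\begin{theorem}[Robust row sampling]\label{thm:main}
Let $\eps\in(0,1)$ and fix a constant $c>0$. For each guarantee below there is a row sampling algorithm that, against any adversary and with probability at least $1-n^{-c}$, meets it at all times $t\le n$.
\begin{enumerate}
\item $(1-\eps)A_t^\top A_t\preceq M_t^\top M_t\preceq(1+\eps)A_t^\top A_t$, and $M_t$ has $\Oh{\frac{d}{\eps^2}\log(n\kappa)}$ rows.
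\item For all orthogonal projections $P$, of any rank,
\[(1-\eps)\norm{A_t-A_tP}_F^2\le\norm{M_t-M_tP}_F^2\le(1+\eps)\norm{A_t-A_tP}_F^2,\]
and $M_t$ has $\Oh{\frac{d}{\eps^2}\log(n\kappa)}$ rows.
\item $(1-\eps)\norm{A_tx}_1\le\norm{M_tx}_1\le(1+\eps)\norm{A_tx}_1$ for all $x\in\R^d$, and $M_t$ has $\Oh{\frac{d^2}{\eps^2}\log^2(n\kappa)}$ rows.
\end{enumerate}
Besides the sample, the algorithms store $\Oh{d^2}$ numbers. If $\kappa$ bounds the online condition number, then no sampled row is ever removed or reweighted, and the first two bounds improve to $\Oh{\eps^{-2}(d\log\kappa+\log n)}$.
\end{theorem}

Since $\log(n\kappa)=\Oh{\log n\log\kappa}$ and $\log\kappa\le\kappa$, these bounds imply those in~\eqref{eq:old}.

The proofs in~\cite{BHM21,KS25,GKG26} measure error against the input, which the adversary controls. They therefore have to show that scores computed from the sample stay close to the true scores, and they need a bound on the sum of the true scores. We never introduce true scores. For $L_2$, the distances from the sample to its two error limits are quadratic forms, and so they define two ellipsoids. In expectation, the product of their volumes drops at a rate proportional to the probability of keeping the current row, whatever that row is. For $L_1$, the sample defines a norm, and its unit ball loses a fixed fraction of its volume whenever a row is kept. Both facts concern a single round, so adaptivity plays no role in them. Figure~\ref{fig:tools} compares the ingredients.

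\begin{figure}[htb]
\centering\small
\begin{tabular}{c|c|>{\raggedright\arraybackslash}p{6.1cm}|>{\raggedright\arraybackslash}p{5cm}}
Proof & Parts & Accuracy & Number of rows\\\hline\hline
\cite{BHM21} & 1, 2, 3 & Freedman, induction on accuracy, net, reduction to ridge scores & Three bounds on score sums, a second martingale\\\hline
\cite{KS25} & 1, 3 & Freedman in each of many phases, bootstrapping of scores, net & Total online sensitivity\\\hline
\cite{GKG26} & 1, 2 & Lieb's theorem, trace lemma, new matrix Freedman inequality, bootstrapping of scores & Accuracy, bound on the score sum, scalar Freedman\\\hline\hline
Lemma~\ref{lem:l2} & 1, 2 & Holds for every outcome of the coins & One scalar supermartingale\\\hline
Lemma~\ref{lem:l1} & 3 & One Chernoff bound, net & One linear map\\\hline
\end{tabular}
\caption{Ingredients of the proofs that row sampling is robust.}
\label{fig:tools}
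\end{figure}

\paragraph{Old and New Ingredients.}
The barrier rule and its accuracy are from~\cite{CMP16}. So is the idea of paying for scores with a determinant: their Theorem 2.2 and Lemma 3.4 (in the arXiv numbering) do this for leverage score sampling, the latter with a supermartingale. Our $L_1$ rule is a regularized form of the one in~\cite{BDM20,BHM21}, and the use of a scalar martingale on a net follows~\cite{BHM21,JPW23,KS25}. As far as we know, three steps are new: the analysis of the barrier rule by the product of its two determinants, the volume count for $L_1$, and the normalization of queries by the sample, which removes both the phases and the bootstrapping.

We do not reprove the result of~\cite{GKG26} about leverage score sampling itself. That algorithm needs less memory than ours when the rows are sparse. The $L_1$ bound of~\cite{KS25} also has slightly better logarithmic factors than ours on the inputs that it covers. Of the two other headline theorems in~\cite{BHM21}, the one on graphs is recovered in Section~\ref{sec:graphs}. The one on merge and reduce is a separate union bound, which we do not revisit.

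\section{Robust Subspace Embeddings}\label{sec:nla}
We first solve a version of the problem that allows a small additive error and involves no condition number.

\begin{problem}[Regularized $L_p$ Subspace Embedding]
Given $p\in\{1,2\}$, $\eps\in(0,1)$, and $\lambda>0$, maintain $M_t$ so that
\begin{equation}\label{eq:goal}
\bigl|\norm{M_tx}_p^p-\norm{A_tx}_p^p\bigr|\le\eps\bigl(\norm{A_tx}_p^p+\lambda^p\norm{x}_2^p\bigr)
\qquad\text{for all $x\in\R^d$ and $t\le n$.}
\end{equation}
\end{problem}

Both values of $p$ use Algorithm~\ref{alg:sample}, with the scores defined below.

\begin{algorithm}[htb]
\caption{Row sampling with scores $\tau_t$ and oversampling factor $\alpha$}
\label{alg:sample}
\begin{algorithmic}[1]
\State $M_0\gets$ the matrix with no rows
\For{$t=1,\ldots,n$}
\State Read $a_t$ and set $q_t\gets\min(1,\alpha\tau_t)$
\State With probability $q_t$, form $M_t$ by appending $a_t/q_t^{1/p}$ to $M_{t-1}$; otherwise $M_t\gets M_{t-1}$
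\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Scores]\label{def:scores}
For $p=2$, let
\[U_t=(1+\eps)A_t^\top A_t-M_t^\top M_t+\eps\lambda^2I,\qquad
L_t=M_t^\top M_t-(1-\eps)A_t^\top A_t+\eps\lambda^2I,\]
and let $\tau_t=a_t^\top\bigl(U_{t-1}^{-1}+L_{t-1}^{-1}\bigr)a_t$. For $p=1$, let
\[N_t(x)=\norm{M_tx}_1+\lambda\norm{x}_2,\qquad
\tau_t=\max_{x\ne0}\frac{|\ip{a_t}{x}|}{N_{t-1}(x)}.\]
\end{definition}

\begin{remark}
Neither score requires the discarded rows. For $p=2$ the algorithm maintains the $d\times d$ matrices $U_t$ and $L_t$ by rank-one updates, which takes as much space as $2d$ rows. For $p=1$ the score is the value of a convex program specified by $a_t$ and the current sample. We work with exact real arithmetic.
\end{remark}

\begin{lemma}[Robust $L_2$ Sampling]\label{lem:l2}
Let $p=2$ and $\alpha=4/\eps$. Against any adversary, Algorithm~\ref{alg:sample} is well defined and always satisfies~\eqref{eq:goal}. For every $\delta\in(0,1)$, with probability at least $1-\delta$ it keeps at most
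\[\frac{64}{\eps^2}\left(d\ln\left(2+\frac{2\norm{A_n}^2}{\lambda^2}\right)+\ln\frac1\delta\right)\]
rows.
\end{lemma}

\begin{lemma}[Robust $L_1$ Sampling]\label{lem:l1}
Let $p=1$ and $\delta\in(0,1)$, and suppose that all rows have Euclidean norm at most a fixed $R\ge\lambda$. Set
\[B=\frac{2nR}{\lambda\delta},\qquad \eta=\frac{\eps}{18},\qquad \alpha=\frac{2d}{\eta^2}\ln\frac{3B}{\eta}.\]
Against any adversary, with probability at least $1-2\delta$, Algorithm~\ref{alg:sample} satisfies~\eqref{eq:goal} and keeps at most $2\alpha d\ln B=\Oh{d^2\eps^{-2}\log^2(B/\eps)}$ rows.
\end{lemma}

If $\kappa$ bounds the online condition number, Theorem~\ref{thm:main} follows by choosing $\lambda$ below every $\sigma(A_t)$. If $\kappa$ only bounds the condition number of each prefix, we also drop rows that have become negligible. Some such step is necessary. The stream $a_t=2^t$ in dimension one has condition number $1$ at all times, but for $\eps\le1/3$ an algorithm that only appends rows must append one in every round. All proofs are in Appendix~\ref{app:nla}.

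\section{Cut Sparsification}\label{sec:graphs}
Suppose that an adversary reveals the weighted edges of a graph on $d$ vertices one at a time. Following~\cite{BHM21}, assume known bounds $0<\kappa_1\le\kappa_2$ on the values of all cuts of the final graph. In this section $\kappa=\kappa_2/\kappa_1$.

\begin{corollary}\label{cor:graph}
There is an adversarially robust edge sampling algorithm that preserves every cut of the final graph within a factor $1\pm\eps$ and, with probability $1-1/\mathrm{poly}(d)$, keeps $\Oh{d\eps^{-2}\log(d\kappa)}$ edges.
\end{corollary}

The bound in~\cite[Theorem 1.3]{BHM21} is $\Oh{\kappa^2d\eps^{-2}\log d}$ edges. Our $\Oh{d^2}$ working memory is large for a graph problem, but it is within that bound, because $\kappa=\Omega(d)$ for every graph, as observed in~\cite{KS25}. The proof is in Appendix~\ref{app:graphs}.

\begin{thebibliography}{BJWY20}

\bibitem[BDM$^+$20]{BDM20}
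V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff, and S.~Zhou.
Near optimal linear algebra in the online and sliding window models.
In \emph{FOCS}, 2020. arXiv:1805.03765.

\bibitem[BHM$^+$21]{BHM21}
V.~Braverman, A.~Hassidim, Y.~Matias, M.~Schain, S.~Silwal, and S.~Zhou.
Adversarial robustness of streaming algorithms through importance sampling.
In \emph{NeurIPS}, 2021. arXiv:2106.14952.

\bibitem[BJWY20]{BJWY20}
O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev.
A framework for adversarially robust streaming algorithms.
In \emph{PODS}, 2020.

\bibitem[BSS12]{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[CMP16]{CMP16}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
arXiv:1604.05448, 2016. Journal version in \emph{Theory of Computing}, 16(15):1--25, 2020.

\bibitem[Fre75]{Fre75}
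D.~A. Freedman.
On tail probabilities for martingales.
\emph{Ann. Probab.}, 3(1):100--118, 1975.

\bibitem[GKG$^+$26]{GKG26}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein.
An online sparsification algorithm from the Book.
arXiv:2607.23098, 2026.

\bibitem[JPW23]{JPW23}
S.~Jiang, B.~Peng, and O.~Weinstein.
The complexity of dynamic least-squares regression.
In \emph{FOCS}, 2023. arXiv:2201.00228.

\bibitem[KS25]{KS25}
Y.~Kenneth-Mordoch and S.~Sapir.
On the adversarial robustness of online importance sampling.
arXiv:2507.02394, 2025.

\bibitem[LS15]{LS15}
Y.~T. Lee and H.~Sun.
Constructing linear-sized spectral sparsification in almost-linear time.
In \emph{FOCS}, 2015.

\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:nla}}\label{app:nla}
A zero row is never kept and changes nothing, so we skip such rounds in all calculations. In every other round $q_t>0$. Let $\xi_t\in\{0,1\}$ indicate that $a_t$ is kept, let $w_t=\xi_t/q_t$ be its weight, and let $m=\sum_{t\le n}\xi_t$. Write $\E_t$ for expectation conditioned on everything before the coin of round $t$, including $a_t$. Since that coin is fresh,
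\begin{equation}\label{eq:coin}
\E_t[w_t-1]=0,\qquad \E_t[(w_t-1)^2]=\frac1{q_t}-1,\qquad |w_t-1|\le\frac1{q_t},
\end{equation}
however the adversary chose $a_t$.

\subsection{Robust Spectral Approximation}
If $S\succ0$, then $S+saa^\top=S^{1/2}(I+svv^\top)S^{1/2}$ with $v=S^{-1/2}a$. Adding $saa^\top$ to $S$ therefore multiplies its determinant by $1+s\,a^\top S^{-1}a$, and the result is positive definite whenever this factor is positive.

\begin{proof}[Proof of Lemma~\ref{lem:l2}]
\emph{Accuracy.} We show by induction that $U_t,L_t\succ0$, which implies~\eqref{eq:goal}. This holds for $t=0$. In round $t$, put $u=a_t^\top U_{t-1}^{-1}a_t$ and $\ell=a_t^\top L_{t-1}^{-1}a_t$, so that $\tau_t=u+\ell$. The updates
\[U_t=U_{t-1}+\bigl(\eps-(w_t-1)\bigr)a_ta_t^\top,\qquad L_t=L_{t-1}+\bigl(\eps+(w_t-1)\bigr)a_ta_t^\top\]
multiply the two determinants by $1+X$ and $1+Y$, where
\[X=\bigl(\eps-(w_t-1)\bigr)u,\qquad Y=\bigl(\eps+(w_t-1)\bigr)\ell.\]
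If $q_t=1$, then $w_t=1$ and $X,Y\ge0$. Otherwise $|w_t-1|\tau_t\le\tau_t/q_t=\eps/4$, so $X,Y\ge-1/2$. In both cases $U_t,L_t\succ0$.

\emph{Size.} Let $\gamma=\eps^2/32$ and
\[\Phi_t=(\det U_t\cdot\det L_t)^{-1/2},\qquad r=\frac{\Phi_t}{\Phi_{t-1}}=\frac1{\sqrt{(1+X)(1+Y)}}\le2.\]
We claim that
\begin{equation}\label{eq:step}
\E_t\bigl[(1+\gamma)^{\xi_t}\,r\bigr]\le1.
\end{equation}
If $q_t=1$, then $\tau_t\ge\eps/4$, and the claim follows from $(1+X)(1+Y)\ge1+\eps\tau_t\ge1+8\gamma\ge(1+\gamma)^2$. Otherwise $\tau_t=\eps q_t/4$. The AM--GM inequality and the bound $\frac1{1+z}\le1-z+2z^2$ for $z\ge-\frac12$ give
\[r\le\frac12\left(\frac1{1+X}+\frac1{1+Y}\right)\le1-\frac{X+Y}2+X^2+Y^2.\]
By~\eqref{eq:coin}, $\E_t[X+Y]=\eps\tau_t$ and
\[\E_t[X^2+Y^2]=\left(\eps^2+\frac1{q_t}-1\right)(u^2+\ell^2)\le\frac{\tau_t^2}{q_t}=\frac{\eps\tau_t}4.\]
Hence $\E_t[r]\le1-\eps\tau_t/4=1-2\gamma q_t$. Adding $\gamma\,\E_t[\xi_tr]\le2\gamma q_t$ proves~\eqref{eq:step}.

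Iterating~\eqref{eq:step} gives $\E[(1+\gamma)^m\Phi_n]\le\Phi_0=(\eps\lambda^2)^{-d}$. Both $U_n$ and $L_n$ are at most $U_n+L_n=2\eps(A_n^\top A_n+\lambda^2I)$, so $\Phi_n\ge\bigl(2\eps(\norm{A_n}^2+\lambda^2)\bigr)^{-d}$. By Markov's inequality, with probability at least $1-\delta$,
\[(1+\gamma)^m\le\frac{\Phi_0}{\delta\,\Phi_n}\le\frac1\delta\left(2+\frac{2\norm{A_n}^2}{\lambda^2}\right)^d.\]
Take logarithms and use $\ln(1+\gamma)\ge\gamma/2$.
\end{proof}

\begin{remark}
By~\eqref{eq:step}, some possible outcome of each coin has $(1+\gamma)^{\xi_t}r\le1$, and the algorithm can compute which one. Choosing it gives a deterministic online algorithm with the bound of Lemma~\ref{lem:l2} and no $\ln(1/\delta)$ term.
\end{remark}

\subsection{Robust \texorpdfstring{$L_1$}{L1} Subspace Embedding}
\begin{proof}[Proof of Lemma~\ref{lem:l1}]
Rescale the rows so that $\lambda=1$. The norms $N_t$ increase with $t$. By Markov's inequality, $\sum_tw_t\le n/\delta$ with probability at least $1-\delta$. On that event, for all $t$ and $x$,
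\begin{equation}\label{eq:crude}
\norm{M_tx}_1\le N_t(x)\le B\norm{x}_2,\qquad \norm{A_tx}_1\le B\norm{x}_2.
\end{equation}

\emph{Size.} Let $K_t=\{x:N_t(x)\le1\}$. Suppose that round $t$ appends the row $b=a_t/q_t$. By the definition of $\tau_t$, some $z$ has $N_{t-1}(z)=1$ and $\ip{b}{z}=\tau_t/q_t\ge1/\alpha$. The linear map $Tx=x+\ip{b}{x}z$ has determinant $1+\ip{b}{z}\ge1+1/\alpha$. It maps $K_t$ into $K_{t-1}$, because
\[N_{t-1}(Tx)\le N_{t-1}(x)+|\ip{b}{x}|=N_t(x).\]
So each kept row divides the volume by at least $1+1/\alpha$. The set $K_0$ is the Euclidean unit ball, and under~\eqref{eq:crude} the set $K_n$ contains $K_0/B$. Hence $(1+1/\alpha)^m\le\vol(K_0)/\vol(K_n)\le B^d$, and so $m\le2\alpha d\ln B$.

\emph{Accuracy for one vector.} Fix $y\in\R^d$. Let $c_t=|\ip{a_t}{y}|$ if $N_{t-1}(y)\le1$, and let $c_t=0$ otherwise. Then $c_t$ is determined before the coin of round $t$, and $c_t\le\tau_t$. Put $Z_t=\alpha(w_t-1)c_t$. If $q_t=1$ then $Z_t=0$, and otherwise $\alpha c_t\le q_t$. In both cases~\eqref{eq:coin} gives
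\[\E_t[Z_t]=0,\qquad|Z_t|\le1,\qquad\E_t[Z_t^2]\le\alpha c_t.\]
Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $\E_t[\exp(\pm\eta Z_t-\eta^2\alpha c_t)]\le1$. So for each $t$ and each sign, $\exp\bigl(\sum_{i\le t}(\pm\eta Z_i-\eta^2\alpha c_i)\bigr)$ has expectation at most $1$. By Markov's inequality, except with probability $2ne^{-\eta^2\alpha}$,
\[\Bigl|\sum_{i\le t}(w_i-1)c_i\Bigr|\le\eta\Bigl(1+\sum_{i\le t}c_i\Bigr)\qquad\text{for all }t\le n.\]
If $N_t(y)\le1$, then $c_i=|\ip{a_i}{y}|$ for all $i\le t$. Therefore
\begin{equation}\label{eq:one}
\bigl|\norm{M_ty}_1-\norm{A_ty}_1\bigr|\le\eta\bigl(1+\norm{A_ty}_1\bigr)\qquad\text{whenever }N_t(y)\le1.
\end{equation}

\emph{Accuracy for all vectors.} Before the game, fix a maximal $(\eta/B)$-separated subset of $K_0$. It is an $(\eta/B)$-net of $K_0$, and by comparing volumes it has at most $(3B/\eta)^d$ points. Since $e^{-\eta^2\alpha}=(3B/\eta)^{-2d}$ and $B\ge2n/\delta$, statement~\eqref{eq:one} holds at all net points except with probability $2n(3B/\eta)^{-d}\le\delta$. Assume this and~\eqref{eq:crude}.

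Given $t$ and $x\ne0$, scale $x$ so that $N_t(x)=1/2$. Write $f=\norm{A_tx}_1$ and $g=\norm{M_tx}_1$, so that $g+\norm{x}_2=1/2$. Then $x\in K_0$, so some net point $y$ is within $\eta/B$ of $x$. By~\eqref{eq:crude}, replacing $x$ by $y$ changes each of $f$, $g$, and $N_t$ by at most $\eta$. In particular $N_t(y)\le1$, and~\eqref{eq:one} gives
\[|g-f|\le2\eta+\eta(1+f+\eta)\le\eta f+4\eta=\eta f+8\eta\bigl(g+\norm{x}_2\bigr).\]
Substituting $g\le f+|g-f|$ and using $8\eta\le1/2$, we obtain $|g-f|\le18\eta(f+\norm{x}_2)$. This is~\eqref{eq:goal}.
\end{proof}

\subsection{Removing the Additive Error}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 2 follows by applying part 1 to each column of $I-P$ and summing. For parts 1 and 3 we may assume $\eps\ge1/n$, since otherwise we can keep every row. After replacing $\eps$ by $\eps/4$, it is enough to show
\[\bigl|\norm{M_tx}_p^p-\norm{A_tx}_p^p\bigr|\le4\eps\norm{A_tx}_p^p.\]
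Both $A_t$ and $M_t$ vanish on the kernel of $A_t$, so we may take $x$ to be a unit vector in the row space of $A_t$. Then $\norm{A_tx}_p\ge\norm{A_tx}_2\ge\sigma(A_t)$. We apply Lemmas~\ref{lem:l2} and~\ref{lem:l1} with $\delta=n^{-c-1}/2$.

\emph{Bounded online condition number.} When the first nonzero row $a$ arrives, start Algorithm~\ref{alg:sample} with $\lambda=\norm{a}_2/\kappa$ and $R=\kappa\norm{a}_2$. The only nonzero singular value at that time is $\norm{a}_2$, so $\norm{A_n}\le R$. Also $\sigma(A_t)\ge\norm{A_n}/\kappa\ge\lambda$ from then on. The error in~\eqref{eq:goal} is thus at most $2\eps\norm{A_tx}_p^p$, and the size bounds follow from $R/\lambda=\kappa^2$.

\emph{The general case.} Let $\Lambda=n\kappa/\eps$. Say that a row $a$ has class $j\in\mathbb{Z}$ if $\Lambda^j\le\norm{a}_2<\Lambda^{j+1}$, and let $J$ be the largest class seen so far. Give the rows of class $j$ to their own copy of Algorithm~\ref{alg:sample}, with $\lambda_j=\Lambda^j/\kappa$ and $R_j=\Lambda^{j+1}$. Once $j<J-1$, delete that copy and ignore the class. Output the union of the samples of classes $J$ and $J-1$.

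At most $n$ copies are ever started. Conditioned on the history at its start, each copy faces an adaptive stream of at most $n$ rows, which we may pad with zero rows. So all copies satisfy their lemma with probability at least $1-2n\delta=1-n^{-c}$. The size bounds follow, because $R_j/\lambda_j=\kappa\Lambda$ is polynomial in $n\kappa$ and the input of copy $j$ has norm at most $\sqrt n\,R_j$.

Since $J$ never decreases, the two live copies have seen all rows of their classes. By~\eqref{eq:goal}, their errors sum to at most $\eps(\norm{A_tx}_p^p+2\lambda_J^p)$. Every other row has norm less than $\Lambda^{J-1}=\eps\lambda_J/n$, so together those rows contribute at most $\eps\lambda_J^p$ to $\norm{A_tx}_p^p$. Finally, $\lambda_J\le\norm{A_t}/\kappa\le\sigma(A_t)\le\norm{A_tx}_p$. The total error is therefore at most $4\eps\norm{A_tx}_p^p$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:graphs}}\label{app:graphs}
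\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Encode an edge $\{i,j\}$ of weight $\omega$ as the row $\sqrt\omega\,(e_i-e_j)$. Apply Lemma~\ref{lem:l2} with accuracy $\eps/2$, with $\lambda^2=\kappa_1/d$, and with $\delta=1/\mathrm{poly}(d)$. If $x$ is the indicator vector of one side of a cut, then $\norm{A_nx}_2^2$ and $\norm{M_nx}_2^2$ are the values of that cut in the graph and in the sample. Since $\lambda^2\norm{x}_2^2\le\kappa_1\le\norm{A_nx}_2^2$, inequality~\eqref{eq:goal} gives relative error at most $\eps$. Each weighted degree is the value of a cut, so $\norm{A_n}^2\le\norm{A_n}_F^2\le d\kappa_2$. Thus $\norm{A_n}^2/\lambda^2\le d^2\kappa$, which gives the number of edges.
\end{proof}

\end{document}
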